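# A short proof of the test graph theorem

Claude

*Autonomous unpublished manuscript*

## Summary

Silverman's test graph theorem gives the limiting size of the random fluctuations in the second derivative of a univariate kernel density estimate, when the window width attains the best uniform rate with bias and random error in balance. A short, self-contained proof is given. It applies to every density with uniformly continuous second derivative, under a subset of the original conditions on the kernel, whose support may be unbounded. Strong approximation, Gaussian process theory and the general inequalities of empirical process theory are replaced by one expansion of a moment generating function and one second moment calculation.

*Some key words:* Density estimation; Exponential tilting; Kernel; Law of the logarithm; Test graph; Window width.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on the real line. The estimate of Rosenblatt (1956) with kernel $\delta$ is

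$$f_n(x)=(nh)^{-1}\sum_{i=1}^n\delta\{(x-X_i)/h\}.$$

As in Silverman (1978a), the window widths $h=h(n)$ are throughout nonrandom and tend to zero. Theorem 1 of that paper concerns smooth $f$ and $\delta$, and a window width that attains the best uniform rate by equating the largest bias with the largest random error. It asserts that the extreme fluctuations of the test graph $f_n''$ about its mean tend in probability to $\pm k\sup|f''|$, where $k$ is determined by the kernel.

The difficulty is to find the exact size of the largest random error of a kernel estimate. Silverman's proof takes this from two other papers (Silverman, 1976, 1978b), which analyse a Gaussian process and transfer the result to the sample through the embedding of Komlós, Major & Tusnády (1975). Almost sure versions of this law of the logarithm were obtained from the increments of the empirical process by Stute (1982), Deheuvels & Mason (1992) and Deheuvels (2000). The closest work to the present paper is that of Einmahl & Mason (2000) and Giné & Guillou (2002), who deal directly with the kernel sums and find the exact constant for kernels of bounded support. Their upper bound uses Talagrand's inequality and entropy estimates for Vapnik–Chervonenkis classes, and their lower bound uses Poissonization.

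Convergence in probability is all that the test graph theorem asserts, and it can be proved without any of these tools. The only probability inequalities used below are those of Markov and of Cauchy and Schwarz, and no result is taken from the papers cited. The theorem is stated in §2, and two examples in §3 show why its hypothesis has to be understood in Silverman's sense. The proof occupies §§4 and 5. The multivariate case is not considered.

## 2. Description of the result

Suprema, infima and integrals range over the real line unless otherwise indicated. The conditions on the kernel are:

(A) $\delta$ has a continuous second derivative of bounded variation;

(B) $\delta$, $\delta'$ and $\delta''$ are integrable, and $\int\delta=1$;

(C) $x^2\delta(x)$ is integrable, $\int x\delta(x)\,dx=0$ and $\mu=\int x^2\delta(x)\,dx\ne0$.

These are contained in Silverman's conditions (a), (c), (g) and (h), the integral in (h) being a finite Lebesgue integral. His other four conditions are not assumed. Write

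$$M_n=\sup|f_n-f|,\qquad B_n=\sup|E(f_n)-f|,\qquad D_n=\sup|f_n-E(f_n)|,$$

$$r_n=(n^{-1}\log n)^{2/5},\qquad k=\tfrac12|\mu|\left\{\int(\delta'')^2\Big/\int\delta^2\right\}^{1/2}.$$

The symbol $\asymp$ joins sequences whose ratio is bounded away from zero and infinity.

**Theorem 1.** *Let $f$ be a density with uniformly continuous second derivative, let $\delta$ satisfy* (A)–(C), *and let $h\to0$.*

(i) *The best possible rate of uniform consistency is $r_n$. That is, $M_n=O_p(r_n)$ if and only if $h\asymp r_n^{1/2}$, and no sequence $h$ gives $M_n=o_p(r_n)$.*

(ii) *For every sequence attaining this rate, and for either sign,*

$$\sup\,[\pm\{f_n''-E(f_n'')\}]=(D_n/B_n)\,k\sup|f''|+o_p(1).\tag{1}$$

(iii) *A sequence attains this rate with $D_n/B_n\to1$ in probability if and only if*

$$n^{-1}h^{-5}\log(1/h)\to\frac{\mu^2(\sup|f''|)^2}{8\sup f\int\delta^2}.\tag{2}$$

*For every such sequence, in probability,*

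$$\sup\{f_n''-E(f_n'')\}\to k\sup|f''|,\qquad \inf\{f_n''-E(f_n'')\}\to-k\sup|f''|.\tag{3}$$

Silverman (1978a) specifies the best window width in his equation (3), by equating the largest bias with the largest value of his Gaussian approximation to the random error. His Lemma converts this requirement into the formula (2) above. Part (iii) therefore covers all of his window widths and contains his Theorem 1 in full. Parts (i) and (ii) deal with all other sequences having the same rate.

To describe the proof, put

$$\ell=\log(1/h),\qquad\theta=\{\ell/(nh)\}^{1/2},\qquad\beta=\tfrac12|\mu|\sup|f''|,\qquad\sigma(K)=\Big(2\sup f\int K^2\Big)^{1/2}.$$

It will be shown that, when $h\asymp r_n^{1/2}$,

$$B_n/h^2\to\beta,\qquad D_n/\theta\to\sigma(\delta),\qquad h^2\theta^{-1}\sup\,[\pm\{f_n''-E(f_n'')\}]\to\sigma(\delta''),\tag{4}$$

the last two limits being in probability. Since $\beta\sigma(\delta'')/\sigma(\delta)=k\sup|f''|$, relation (1) then follows by division.

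## 3. Two examples

The words 'best possible rate' might be read in two other ways, and each would make (3) false. The examples showing this draw on §§4 and 5 but play no part in the proof.

First, one might ask only that $M_n$ have the smallest order of magnitude. If a sequence satisfying (2) is multiplied by a constant $\lambda>0$, this order is unchanged. By (4), however, the limits in (3) are multiplied by $\lambda^{-5/2}$.

Secondly, one might minimize the limit of $M_n/r_n$. Let $f$ be standard normal, so that $f$ and $|f''|$ are both greatest at zero, and let $h=cr_n^{1/2}$ with $c=c(n)\asymp1$. By (11) below, the bias on $[0,1/\ell]$ eventually has constant sign and modulus $\{\beta+o(1)\}h^2$. Lemma 1, applied to $\delta$ or $-\delta$, provides a point of this interval where the random error has the same sign and modulus at least $\{\sigma(\delta)-o_p(1)\}\theta$. The bound $M_n\le B_n+D_n$ is thus asymptotically attained, and

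$$M_n/r_n=\beta c^2+\sigma(\delta)(5c)^{-1/2}+o_p(1).$$

The nonrandom part is least when its second term is four times its first. For that window width $D_n/B_n\to4$, and the limits in (3) become $\pm4k\sup|f''|$.

## 4. The theoretical background

In this section $f$ is any uniformly continuous density; it therefore vanishes at infinity and attains its supremum. The function $K$ is continuous, integrable and not identically zero, and has finite total variation $v$. Hence $K(\pm\infty)=0$ and $|K|\le v$. Assume that $h\to0$ and $\theta\to0$.

Let $X$ have density $f$, and abbreviate $E\{g(X)\}$ and $\operatorname{var}\{g(X)\}$ to $Eg$ and $\operatorname{var}g$. Define

$$Z(g)=(nh\ell)^{-1/2}\sum_{i=1}^n\{g(X_i)-Eg\},\qquad g_x(y)=K\{(x-y)/h\}.$$

The aim is to show that $\sup Z(g_x)$ is close to $\sigma(K)$. The process $Z(g_x)$ is continuous in $x$, so its suprema are measurable. Error terms in this section are nonrandom and uniform in $x$ and in the index $j$ used below.

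If $|g|\le v$, then $E|g-Eg|^3\le2v\operatorname{var}g$. Taylor's theorem therefore gives $\log Ee^{s(g-Eg)}=\tfrac12s^2\{1+O(s)\}\operatorname{var}g$ as $s\to0$. Take $s=t\theta$ and use independence. For each fixed real $t$, uniformly over such $g$,

$$\log Ee^{t\ell Z(g)}=\tfrac12t^2\ell\,\{1+O(\theta)\}\,h^{-1}\operatorname{var}g.\tag{5}$$

Also, because $Eg_x=O(h)$,

$$h^{-1}\operatorname{var}g_x=\int K^2(u)f(x-hu)\,du+O(h).\tag{6}$$

In both proofs below, $K$ is multiplied by a positive constant to make $\sup f\int K^2=2$, so that $\sigma(K)=2$.

The lower bound uses Cramér's exponential tilting and a truncated second moment. Berestycki (2017) applies this standard combination to Gaussian multiplicative chaos, and averages of likelihood ratios are familiar from minimax theory; see Korostelev & Nussbaum (1999). The advantage here is that integration over $x$ disposes of the dependence between overlapping windows, whatever the support of $K$.

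**Lemma 1.** *Under the assumptions of this section, let $f$ be greatest at $m$ and put $I=[m,m+1/\ell]$. Then, for every $\eta>0$,*

$$\operatorname{pr}\{\sup\nolimits_{x\in I}Z(g_x)>\sigma(K)-\eta\}\to1.$$

*Proof.* By dominated convergence, (6) tends to 2 uniformly on $I$. Thus (5) gives, for each fixed $t$,

$$Ee^{t\ell Z(g_x)}=e^{\ell\{t^2+o(1)\}}\qquad(x\in I).\tag{7}$$

Fix $0<\varepsilon<1$, put $t=1-\varepsilon$, and define

$$L_x=\frac{e^{t\ell Z(g_x)}}{Ee^{t\ell Z(g_x)}},\qquad Y_x=L_x\,1\{|Z(g_x)-2t|\le2\varepsilon\},\qquad T=\ell\int_IY_x\,dx.$$

If $T>0$, then $Z(g_x)\ge2-4\varepsilon$ for some $x$ in $I$. Since $\operatorname{pr}(T>0)\ge(ET)^2/E(T^2)$, it suffices to prove that $ET\to1$ and $E(T^2)\le1+o(1)$.

When the indicator vanishes, one of the two quantities $\exp[\pm\varepsilon\ell\{Z(g_x)-2t\}-2\varepsilon^2\ell]$ exceeds 1. Multiply them by $L_x$, take expectations and apply (7) at $t$ and $t\pm\varepsilon$. For $x$ in $I$ this gives

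$$0\le1-EY_x\le\sum_{\pm}\exp[\ell\{(t\pm\varepsilon)^2-t^2\mp2t\varepsilon-2\varepsilon^2+o(1)\}]=2h^{\varepsilon^2+o(1)}.$$

Hence $ET\to1$.

For the second moment, note that $L_x$ is a product over the sample of copies of $w_x=e^{t\theta g_x(X)}/Ee^{t\theta g_x}$, which has mean 1. With $\gamma(x,y)=nE|(w_x-1)(w_y-1)|$, it follows that

$$E(L_xL_y)=[1+E\{(w_x-1)(w_y-1)\}]^n\le e^{\gamma(x,y)}.$$

Now $|w_x-1|\le C\theta\{|g_x(X)|+E|g_x|\}$ for a constant $C$, and $\int|g_x(X)|\,dx=h\int|K|$ whatever the value of $X$. Therefore

$$\iint\gamma(x,y)\,dx\,dy=nE\Big\{\Big(\int|w_x-1|\,dx\Big)^2\Big\}=O(n\theta^2h^2)=O(h\ell).\tag{8}$$

Since $t(2t+2\varepsilon)-t^2=1-\varepsilon^2$, the truncation and (7) ensure that $Y_x\le H$ on $I$, for a nonrandom $H=h^{-1+\varepsilon^2+o(1)}$. As $EY_y\le1$, we have for $x$ and $y$ in $I$

$$E(Y_xY_y)\le\min\{e^{\gamma(x,y)},H\}\le1+H\gamma(x,y).$$

The last step holds because $\min(e^s,H)$ is at most 1 at $s=0$ and has slope at most $H$. Averaging over $I\times I$ and using (8), we obtain

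$$E(T^2)\le1+O(Hh\ell^3)=1+o(1),$$

as required. $\square$

The upper bound is a bracketing and chaining argument with just two levels; for the general method see van der Vaart & Wellner (1996). The grid consists of quantiles, as in the usual proof of the Glivenko–Cantelli theorem. Taking quantiles of the expected variation of the kernel makes separate treatment of the tails of $f$ and $K$ unnecessary.

**Lemma 2.** *Under the assumptions of this section, suppose also that $h\le n^{-a}$ for some $a>0$ and all large $n$. Then, for every $\eta>0$,*

$$\operatorname{pr}\{\sup Z(g_x)<\sigma(K)+\eta\}\to1.$$

*Proof.* Let $V_x(y)$ be the variation of $K$ on $(-\infty,(x-y)/h]$, and put $g_{-\infty}=V_{-\infty}=0$ and $V_\infty=v$. Then

$$|g_x-g_{x'}|\le V_x-V_{x'}\qquad(-\infty\le x'\le x<\infty).\tag{9}$$

The function $x\mapsto EV_x$ is continuous and nondecreasing, with limits 0 and $v$. Choose $-\infty=x_0<x_1<\cdots<x_n=\infty$ with $EV_{x_j}=jv/n$, and define

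$$U_j=g_{x_j}+V_{x_{j+1}}-V_{x_j}\qquad(0\le j<n).$$

For real $x$ between $x_j$ and $x_{j+1}$, (9) shows that $U_j-g_x$ is nonnegative with mean at most $2v/n$. Hence $Z(g_x)\le Z(U_j)+2v\theta/\ell$.

Put $p=\lceil nh/\ell\rceil$, so that $p\le2nh/\ell$ for large $n$. Let $j^*$ be the greatest multiple of $p$ not exceeding $j$. Then

$$\sup Z(g_x)\le\max_jZ(g_{x_{j^*}})+\max_jZ(U_j-g_{x_{j^*}})+o(1).\tag{10}$$

Fix $\varepsilon>0$. The first maximum involves at most $1+\ell/h$ distinct functions, each of variance at most $\{2+o(1)\}h$ by (6). By Markov's inequality and (5) with $t=1$, it exceeds $2+\varepsilon$ with probability at most

$$(1+\ell/h)\,h^{2+\varepsilon}\,h^{-1+o(1)}\to0.$$

In the second maximum, (9) gives $|U_j-g_{x_{j^*}}|\le V_{x_{j+1}}-V_{x_{j^*}}$. This bound is at most $v$ and has mean at most $pv/n$, so the variance of $U_j-g_{x_{j^*}}$ is at most $2v^2h/\ell$. For these functions, therefore, (5) is bounded for each fixed $t$. Taking $t=2/(a\varepsilon)$ in Markov's inequality shows that the second maximum exceeds $\varepsilon$ with probability

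$$O(nh^{t\varepsilon})=O(n^{-1}).$$

Thus (10) is at most $2+3\varepsilon$ with probability tending to one. $\square$

## 5. Proof of the theorem

We first check that §4 applies. Let $\phi$ be a smooth density of bounded support. The convolution $f''*\phi=f*\phi''$ is bounded, and so is $f''-f''*\phi$, by uniform continuity. Hence $f''$ is bounded and $f'$ is uniformly continuous. The same argument now bounds $f'$, so $f$ is uniformly continuous.

By (A) and (B), both $\delta$ and $\delta''$ are continuous, integrable and of bounded variation. Neither $\delta''$ nor $f''$ vanishes identically, since a linear function cannot have integral one. In particular $\beta>0$.

The bias $b=E(f_n)-f$ is treated in the classical way (Bartlett, 1963). By Taylor's theorem, (C) and dominated convergence, uniformly in $x$,

$$h^{-2}b(x)=\int u^2\delta(u)\int_0^1(1-s)f''(x-shu)\,ds\,du\to\tfrac12\mu f''(x).\tag{11}$$

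Thus $B_n/h^2\to\beta$ whenever $h\to0$.

Suppose that $h\asymp r_n^{1/2}$. Then $\theta\asymp h^2\asymp r_n$, and $h\le n^{-1/6}$ for large $n$. Lemmas 1 and 2 give $\sup Z(g_x)\to\sigma(K)$ in probability for $K=\pm\delta$ and $K=\pm\delta''$. For these choices $\theta Z(g_x)$ is the value at $x$ of $\pm\{f_n-E(f_n)\}$ and of $\pm h^2\{f_n''-E(f_n'')\}$, respectively. This proves (4), and with it (1) and the bound $M_n\le B_n+D_n=O_p(r_n)$.

For such sequences, (4) also shows that $D_n/B_n\to1$ in probability if and only if $\theta^2h^{-4}\to\beta^2/\sigma(\delta)^2$, which is (2). Moreover (2) itself implies that $5\ell+\log\ell=\log n+O(1)$, so that $\ell\sim\frac15\log n$ and $h\asymp r_n^{1/2}$. The limits (3) are therefore established for every sequence satisfying (2).

It remains to show that no other window widths attain the rate $r_n$, and that none improve on it. Suppose that $M_n=O_p(r_n)$. Very small widths are excluded by considering the effect of a single observation, an idea used by Silverman (1978a). Let $f_n^*$ be the estimate with $X_1$ replaced by an independent copy $X_0$, so that $\sup|f_n-f_n^*|=O_p(r_n)$. Choose $u$ with $\delta(u)\ne0$. Almost surely,

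$$nh\,(f_n-f_n^*)(X_1+hu)=\delta(u)-\delta\{u+(X_1-X_0)/h\}\to\delta(u).$$

Hence $(nh)^{-1}=O(r_n)$. It follows that $\ell\le\log n$ for large $n$ and that $\theta^2=O(r_n\log n)\to0$, so Lemma 1 is available.

Choose a nonrandom $z=z(n)$ with $|b(z)|\ge\frac12B_n$. The variance of $f_n(z)$ is $O\{(nh)^{-1}\}=o(\theta^2)$, so $B_n\le2M_n+o_p(\theta)$. Since $D_n\le M_n+B_n$, we have $B_n+D_n\le5M_n+o_p(\theta)$. By (11) and Lemma 1, with probability tending to one,

$$\beta h^2+\sigma(\delta)\theta\le6M_n.\tag{12}$$

Thus $h^2=O(r_n)$ and $\theta=O(r_n)$. The first relation makes $\ell\ge\frac16\log n$ for large $n$, and the second then gives

$$h^{-1}=n\theta^2/\ell=O(nr_n^2/\log n)=O(r_n^{-1/2}).$$

Therefore $h\asymp r_n^{1/2}$, and (12) now rules out $M_n=o_p(r_n)$. All three parts of Theorem 1 follow. $\square$
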